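\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\DeclareMathOperator{\spr}{sp}

\begin{document}
\begin{frontmatter}

\title{A short proof of the convergence rate of opinion dynamics on switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Talebi's model of opinion dynamics on a two-layer network, in which the first layer acts at every step and the second joins it at every $k$th step. Links are bidirectional, the union of the layers is connected, and each component of the first layer with at least two agents has an odd cycle; if there is no such component, the second layer has one. Under these assumptions, Talebi proved that the opinions reach a consensus, and that the worst-case asymptotic factor per step is the $k$th root of the second-largest eigenvalue modulus of the one-period matrix. We give a shorter, self-contained proof of the full result. It rests on one observation: a walk that has crossed a link can wait at its endpoint for a later activation. Neither the period of a matrix nor the Perron--Frobenius theorem is needed. Under the same assumptions, the observation also yields consensus for every schedule that activates the second layer infinitely often.
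\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

People exchange opinions in several social circles, and they meet some of these circles much more often than others. Repeated averaging \cite{degroot}, which is also the best-response dynamics of a coordination game \cite{ghaderi}, then takes place on a network that changes over time.

Talebi \cite{talebi} models this situation by a permanent layer and a second layer that is activated with period $k$. The main theorem of that paper \cite[Theorem~1]{talebi} identifies the rate of convergence to consensus as $\lambda_2(C_k)^{1/k}$, where $C_k$ is the transition matrix of one period and $\lambda_2$ is the second-largest eigenvalue modulus (SLEM). It assumes bidirectional links, a connected union of the layers, and an odd-cycle condition (Assumption~\ref{as:main} below). Most of the work lies in showing that some power of $C_k$ is positive. This is not automatic, because agents may ignore their own opinions and the permanent layer may be disconnected.

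Under exactly these assumptions, this paper does three things. (i) We obtain a positive power of $C_k$ from a single rule, ``cross a link, then wait'', which treats the links of both layers alike and needs no separate argument for aperiodicity (Lemma~\ref{lem:positive}). (ii) We deduce consensus and the exact rate by following one quantity, the distance between the extreme opinions (Proposition~\ref{prop:consensus} and Theorem~\ref{thm:rate}). This recovers Lemma~1, Proposition~1 and Theorem~1 of \cite{talebi} in full, with a limit in place of the limit superior. The only result quoted is Gelfand's formula. (iii) We show that the same rule gives consensus under any infinite set of activation times (Proposition~\ref{prop:irregular}), a setting proposed for future work in \cite{talebi}. We do not revisit the separate propositions of \cite{talebi} on limits as $k\to\infty$.

Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:model} recalls the model. Sections~\ref{sec:convergence} and~\ref{sec:rate} contain the whole proof. Section~\ref{sec:irregular} treats irregular activation, and Section~\ref{sec:conclusions} closes the paper.

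\section{Related Work}\label{sec:related}

The proof in \cite{talebi} first shows, through greatest common divisors of cycle lengths, that the blocks of the first layer are primitive. Five steps follow: a description of the links at an activation, an estimate for principal submatrices of $C_k$, a treatment of the links of the second layer, irreducibility, and aperiodicity. The Perron--Frobenius theorem then gives consensus. The rate comes from a deflation lemma, a geometric error bound, and upper and lower estimates based on Gelfand's formula. From that proof we keep the distinction between isolated and non-isolated agents, the fact that the latter retain their first-layer links at an activation, the concatenation of walks, and Gelfand's formula. The difference is that our walk returns to the very endpoint of the link it has crossed and, at a non-isolated endpoint, may do so after any large number of periods. The first feature removes the submatrix estimate and the distinction between the two kinds of links. The second removes the theory of periods.

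Standard consensus theorems for switching networks assume positive diagonals \cite{jadbabaie,blondel}. The idea that a permanent aperiodic subgraph can stand in for self-loops appears in the work of Nowak \cite{nowak} on aperiodic cores, and our waiting argument is in that spirit. If no agent is isolated in the first layer, that layer is such a core, and consensus, also under irregular activation, falls within Nowak's framework. An isolated agent, however, need not have any link that is present at all times. Talebi, Boroujeni and Razi \cite{tbr} study a directed variant with $k=2$; they use odd cycles to adjust the parity of walks and then analyze closed communication classes. Shiu and Naghizadeh \cite{shiu} study a related periodic model, and their consensus result takes primitivity of the one-period matrix as a hypothesis.

The analytic tools below are classical. The contraction of the range of a vector by a positive stochastic matrix goes back to Markov; see \cite{seneta}. Working modulo constant vectors is also standard \cite{jadbabaie,blondel,gaubert}.

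\section{The multiplex network}\label{sec:model}

There are $n\geq2$ agents. In layer $\alpha\in\{1,2\}$, agent $i$ has a nonempty set $\delta_{i\alpha}$ of neighbors, which may contain $i$. We call $i$ \emph{isolated} if $\delta_{i1}=\{i\}$; the word always refers to layer~1. The graph $\mathcal G_P$ of a non-negative matrix $P$ has a link $(i,j)$ whenever $[P]_{ij}>0$.

\subsection{The adjacency matrices}

Let $[\mathcal A_\alpha]_{ij}=1/|\delta_{i\alpha}|$ for $j\in\delta_{i\alpha}$, and $[\mathcal A_\alpha]_{ij}=0$ otherwise. When both layers are active, the agents use the matrix $B$ with rows
\begin{equation}\label{eq:B}
[B]_i=\begin{cases}
[\mathcal A_2]_i,&\text{if }\delta_{i1}=\{i\},\\
[\mathcal A_1]_i,&\text{if }\delta_{i2}=\{i\},\\
\frac12([\mathcal A_1]_i+[\mathcal A_2]_i),&\text{otherwise.}
\end{cases}
\end{equation}
The first two cases agree when both apply. All these matrices are row stochastic.

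\subsection{Agents' opinion dynamics}

Fix an integer $k\geq1$. For $t\geq1$, the opinions evolve by
\begin{equation}\label{eq:dynamics}
\mathbf x(t)=\begin{cases}
B\,\mathbf x(t-1),&\text{if $k$ divides $t$},\\
\mathcal A_1\mathbf x(t-1),&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\mathbf x(\ell k)=C^\ell\mathbf x(0)$, where $C=C_k:=B\mathcal A_1^{k-1}$. The hypotheses are those of \cite[Assumption~1]{talebi}.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item Each component of layer 1 with two or more agents has an odd cycle. If all agents are isolated, $\mathcal G_B$ has an odd cycle. Self-loops are odd cycles.
\item $\mathcal G_B$ is strongly connected.
\item Links are bidirectional: $j\in\delta_{i\alpha}$ implies $i\in\delta_{j\alpha}$, for $\alpha=1,2$.
\end{enumerate}
\end{assumption}

\section{Convergence of the Opinion Profile}\label{sec:convergence}

An entry $[P_1\cdots P_m]_{uv}$ of a product of non-negative matrices is positive exactly when there is a walk of length $m$ from $u$ to $v$ whose $s$th link belongs to $\mathcal G_{P_s}$ for each $s$. We also use a familiar fact.
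\begin{itemize}
\item[(O)] \emph{In a connected graph with bidirectional links and an odd cycle, any two nodes, equal or not, are joined by walks of all sufficiently large lengths.}
\end{itemize}
Indeed, go from the first node to the cycle, around it once or twice, and on to the second node. This gives walks of both parities, and each can be lengthened repeatedly by two by going back and forth along a link.

\begin{lemma}\label{lem:positive}
Under Assumption~\ref{as:main}, for each $k\geq1$, all entries of $C^\ell$ are positive for all large $\ell$. In particular, $C$ is primitive.
\end{lemma}

\begin{proof}
If all agents are isolated, then $C=B=\mathcal A_2$, and (O) is the claim. So assume that some agent $h$ is not isolated. We show that every link $(u,v)$ of $\mathcal G_B$ satisfies
\begin{equation}\label{eq:wait}
[C^r]_{uv}>0\quad
\begin{cases}
\text{for }r=1,&\text{if $v$ is isolated},\\
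\text{for all large }r,&\text{otherwise.}
\end{cases}
\end{equation}
The product $C^r$ consists of $B$ followed by $rk-1$ further factors. Use the first factor to cross from $u$ to $v$, and the others to wait, as follows. If $v$ is isolated and $r=1$, the remaining factors all equal $\mathcal A_1$, and we stay on the self-loop at $v$. If $v$ is not isolated and $r$ is large, follow a walk in layer~1 from $v$ to $v$ of length $rk-1$, which exists by (O). This walk meets no isolated agent, so by \eqref{eq:B} its links belong to both $\mathcal G_{\mathcal A_1}$ and $\mathcal G_B$. This proves \eqref{eq:wait}.

Given $i$ and $j$, strong connectivity provides a walk from $i$ to $j$ in $\mathcal G_B$ with a link that ends at $h$. Apply \eqref{eq:wait} to every link of the walk, with a free large exponent $r$ for that link and fixed exponents, of sum $R$, for the others. Multiplying gives $[C^{R+r}]_{ij}>0$ for all large $r$. As there are finitely many pairs $(i,j)$, the lemma follows.\qed
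\end{proof}

For an illustration, take $k=2$ and the five-agent network of \cite[Figure~1]{talebi}. Layer~1 is a triangle on $1,2,3$ with a pendant link between $3$ and $4$, and layer~2 is a triangle on $3,4,5$; the remaining agents of each layer have self-loops. The link $(3,4)$ of $\mathcal G_B$ is absent from $\mathcal G_C$. Crossing it and then waiting along $4,3,1,2,3,4$ shows that $[C^3]_{34}>0$.

The \emph{spread} of a vector is $\spr(\mathbf x):=\max_ix_i-\min_ix_i$. If all entries of a stochastic matrix $P$ are at least $\gamma>0$, then every entry of $P\mathbf x$ lies in the interval $\gamma x_1+(1-\gamma)[\min_ix_i,\max_ix_i]$. Hence
\begin{equation}\label{eq:contract}
\spr(P\mathbf x)\leq(1-\gamma)\spr(\mathbf x).
\end{equation}

\begin{proposition}\label{prop:consensus}
Under Assumption~\ref{as:main}, for each $k\geq1$, the matrix $C_k$ has a unique stationary distribution $\pi_k$. Its entries are positive, and $\mathbf x(t)\to\bar{\mathbf x}:=(\pi_k^\top\mathbf x(0))\mathbf 1$ for every $\mathbf x(0)\in\mathbb R^n$.
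\end{proposition}

\begin{proof}
Each update is an average, so the intervals $J(t):=[\min_ix_i(t),\max_ix_i(t)]$ are nested. By Lemma~\ref{lem:positive}, there are $L\geq1$ and $\gamma>0$ such that all entries of $C^L$ are at least $\gamma$. By \eqref{eq:contract}, the intervals shrink to a point. This point is the limit of every opinion, so it is a linear function $\pi_k^\top\mathbf x(0)$ of the initial profile. In particular, $C^\ell\to\mathbf 1\pi_k^\top$. Hence $\pi_k$ is a probability vector with $\pi_k^\top C=\pi_k^\top$, and every stationary distribution $\mu$ satisfies $\mu^\top=\mu^\top C^\ell\to\pi_k^\top$. Finally, if $\mathbf x(0)$ is the $j$th unit vector, then $[\pi_k]_j\in J(Lk)\subseteq[\gamma,1]$.\qed
\end{proof}

\section{Convergence Rate}\label{sec:rate}

The SLEM $\lambda_2(C)$ is the largest modulus of a root of $\det(zI-C)/(z-1)$. The worst-case error at time $t$ is
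\[
e(t):=\sup_{\mathbf x(0)\in[0,1]^n}\|\mathbf x(t)-\bar{\mathbf x}\|_\infty .
\]
We use Gelfand's formula \cite[Corollary~5.6.14]{horn}: if $T$ is a linear operator on a normed space of finite dimension $m\geq1$, then $\|T^\ell\|^{1/\ell}$ tends to the largest modulus $\rho(T)$ of its complex eigenvalues. (By the Jordan form and the equivalence of norms, $\|T^\ell\|$ lies between positive constant multiples of $\rho(T)^\ell$ and $\ell^m\rho(T)^\ell$ for $\ell\geq m$.)

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:main}, for each $k\geq1$,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}e(t)^{1/t}=\rho_k:=\lambda_2(C_k)^{1/k}<1 .
\end{equation}
In particular, a bound $e(t)\leq Uq^t$, with a constant $U$ independent of $t\geq0$, exists for every $q>\rho_k$ and for no $q\in[0,\rho_k)$.
\end{theorem}

\begin{proof}
The spread is a norm on the quotient space $\mathbb R^n/\mathbb R\mathbf 1$, and its unit ball is the image of $[0,1]^n$. Since $C\mathbf 1=\mathbf 1$, the matrix $C$ induces an operator $T$ on this space, with characteristic polynomial $\det(zI-C)/(z-1)$. Thus
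\[
\rho(T)=\lambda_2(C),\qquad
\|T^\ell\|=\sup_{\mathbf x(0)\in[0,1]^n}\spr(\mathbf x(\ell k)).
\]
The consensus value lies in $J(t)$, so $\|\mathbf x(t)-\bar{\mathbf x}\|_\infty$ lies between $\frac12\spr(\mathbf x(t))$ and $\spr(\mathbf x(t))$. As the spread never increases,
\begin{equation}\label{eq:sandwich}
\tfrac12\,\|T^{\lceil t/k\rceil}\|\leq e(t)\leq\|T^{\lfloor t/k\rfloor}\| .
\end{equation}
By Gelfand's formula, the $t$th roots of both bounds tend to $\rho(T)^{1/k}=\rho_k$, also when $\rho(T)=0$. With $L$ and $\gamma$ as in the previous proof, \eqref{eq:contract} gives $\|T^{L\ell}\|\leq(1-\gamma)^\ell$, so $\rho_k<1$. This proves \eqref{eq:rate}.

If $q>\rho_k$, then $e(t)\leq q^t$ for large $t$, so $e(t)/q^t$ is bounded. Conversely, taking $t$th roots in $e(t)\leq Uq^t$ gives $\rho_k\leq q$.\qed
\end{proof}

Since \eqref{eq:rate} is a limit, the limit superior equals $\rho_k$ and is attained along $t=\ell k$. Every assertion of \cite[Theorem~1]{talebi} is now proved.

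\section{Irregular activation}\label{sec:irregular}

This section is not needed for Theorem~\ref{thm:rate}. It uses the fact that a waiting walk works whenever the activations occur. Let $\mathcal T$ be any set of positive integers, and replace the condition ``$k$ divides $t$'' in \eqref{eq:dynamics} by ``$t\in\mathcal T$''. Write $m(t)$ for the number of elements of $\mathcal T$ that are at most $t$.

\begin{proposition}\label{prop:irregular}
Under Assumption~\ref{as:main}, there are an integer $L\geq1$ and $\gamma\in(0,1)$, depending only on the network, such that
\begin{equation}\label{eq:irregular}
\spr(\mathbf x(t))\leq(1-\gamma)^{\lfloor m(t)/L\rfloor}\spr(\mathbf x(0))
\end{equation}
for all $\mathcal T$, $\mathbf x(0)$ and $t$. If $\mathcal T$ is infinite, the opinions converge to a consensus.
\end{proposition}

\begin{proof}
We first find $L$ such that every product $C_{k_1}\cdots C_{k_L}$ with $k_1,\ldots,k_L\geq1$ is positive. If all agents are isolated, every $C_k$ equals $B$, and Lemma~\ref{lem:positive} applies. Otherwise, note that $C_{k_1}\cdots C_{k_r}$ consists of $B$ followed by at least $r-1$ factors from $\{\mathcal A_1,B\}$, all equal to $\mathcal A_1$ if $r=1$. The two waiting walks therefore prove \eqref{eq:wait} for this product in place of $C^r$, with a threshold for $r$ that does not depend on $k_1,\ldots,k_r$. Given $i$ and $j$, take the walk and the exponents from the last paragraph of the proof of Lemma~\ref{lem:positive}, and cut $C_{k_1}\cdots C_{k_{R+r}}$ into consecutive blocks of those lengths. Its $(i,j)$ entry is then positive for all $r$ above the threshold. Hence every large $L$ works.

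Next we bound the entries from below. By (O), there is $g\geq1$ with $[\mathcal A_1^g]_{uv}>0$ whenever $u$ and $v$ lie in the same component of layer~1. For such $u,v$ and $s\geq g$, the entry $[\mathcal A_1^s]_{uv}=\sum_w[\mathcal A_1^{s-g}]_{uw}[\mathcal A_1^g]_{wv}$ is an average of positive entries of $\mathcal A_1^g$. Entries between different components vanish. So the least positive entry $a$ of $B,\mathcal A_1^0,\ldots,\mathcal A_1^g$ is a lower bound for the positive entries of $B$ and of all powers of $\mathcal A_1$. Every entry of $C_{k_1}\cdots C_{k_L}$ is therefore at least $\gamma:=a^{2L}$, and $\gamma\leq1/n<1$.

If $t_1<t_2<\cdots$ are the activation times and $t_0=0$, then $\mathbf x(t_p)=C_{t_p-t_{p-1}}\mathbf x(t_{p-1})$. Applying \eqref{eq:contract} to each group of $L$ activations gives \eqref{eq:irregular}. If $\mathcal T$ is infinite, the nested intervals $J(t)$ shrink to a point.\qed
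\end{proof}

Since the bound holds for each schedule, a random schedule that is almost surely infinite leads almost surely to consensus.

There is also a consequence for the periodic model under Assumption~\ref{as:main}. For $\varepsilon\in(0,1)$, let $T_\varepsilon(k)$ be the first time at which $\spr(\mathbf x(t))\leq\varepsilon\spr(\mathbf x(0))$ for all $\mathbf x(0)$. If layer~1 is disconnected, the indicator vector of a component does not change before time $k$. Together with \eqref{eq:irregular}, this gives
\[
k\leq T_\varepsilon(k)\leq kL\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil .
\]
For fixed $\varepsilon$, the time to consensus is thus of order $k$, without the genericity condition of \cite[Proposition~5]{talebi}. That proposition gives finer information on $\rho_k$, which these bounds do not recover.

\section{Conclusions}\label{sec:conclusions}

Under Assumption~\ref{as:main}, a walk can wait at every agent: on a self-loop until the next activation if the agent is isolated, and along a closed walk of layer~1 for any long time otherwise. This makes a power of the one-period matrix positive. Consensus then follows from the contraction of the spread, and the rate $\lambda_2(C_k)^{1/k}$ from the estimate \eqref{eq:sandwich}. The same waiting walks give consensus for every infinite set of activation times.

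The odd-cycle condition is not necessary for consensus \cite[Section~6]{talebi}. In a bipartite component of layer~1, closed walks have even length, so the parities of the gaps between activations come into play. It would be interesting to describe the schedules that lead to consensus in that case.

\end{document}
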